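# The Cost of Exact Bayesian Bootstrap Densities of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian Bootstrap density of the first $s$ moments, given $n$ observations, can be evaluated exactly at a generic point in time $n^{s+O(1)}$. Under the randomized Exponential Time Hypothesis, this exponent is shown to be optimal up to a constant factor, even for typical inputs. For every large fixed $s$, no algorithm with running time $O(n^{cs})$ finds the exact density at a posterior draw with probability bounded away from zero. The data, recorded to $(s+O(1))\log_2 n$ binary places, may come from any efficiently simulable law with $s$ moments and a density of bounded variation, such as the normal or the exponential.

For such laws on $[-1,1]$ with density bounded away from zero, and $n^\beta\le s\le n^{1/8}$, the same task is #P-hard under randomized reductions.

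*Key words and phrases.* Bayesian bootstrap, multivariate B-splines, average-case complexity, volume of polytopes.

## 1 Introduction

An exact posterior distribution is useful only as far as it can be computed. The Bayesian Bootstrap (BB) of Rubin (1981) puts uniformly distributed random weights on the observations $y_1,\dots,y_n$. Cifarelli and Regazzini (1990) gave the resulting density of the mean. Gasparini (1994) identified the joint density $M$ of the first $s$ moments as the B-spline with knots $(y_i,y_i^2,\dots,y_i^s)$. He evaluated it by the recursion of Micchelli (1980) for small samples, and recommended a normal approximation for large ones.

The question studied here is how far the exact computation can be improved. A value of $M$ is the volume of a section of a simplex. The methods of Lawrence (1991) and of Lasserre and Zeron (2001) therefore give it in time $n^{s+O(1)}$. One might hope for $O(n^3)$, say, with a constant depending on $s$. After all, the knots lie on the moment curve, so every determinant involved factors, and statistical data are not chosen by an adversary.

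The main result, Theorem 4, shows that neither circumstance helps. Let the data be drawn from a normal or exponential law, or from any regular law (Definition 2) with $s$ moments, and recorded to $(s+O(1))\log_2n$ binary places. Let $M$ be requested at a draw from the BB posterior, as when the level of an HPD region is calibrated. Under the randomized Exponential Time Hypothesis, and for every large fixed $s$, no algorithm with running time $O(n^{cs})$ is right on even one per cent of these inputs for all large $n$. Here $c>0$ is absolute. Theorem 5 is a companion for polynomially growing $s$ and densities bounded below on an interval.

Both bounds concern exact values. A relative error $\eta$ can be attained in time polynomial in the input length and $1/\eta$ (Dyer, Frieze and Kannan, 1991).

The closest geometric lower bounds are for the worst case. Dyer and Frieze (1988) proved that the volume of a polytope is #P-hard, which applies to B-splines with freely chosen knots in unbounded dimension. Knauer, Tiwary and Werner (2011) obtained conditional bounds $n^{\Omega(s)}$ for related problems on specially constructed point sets in $\mathbb R^s$. I know of no earlier bound of this order for B-splines with knots on the moment curve, or with random knots.

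The passage from worst cases to random inputs in Section 3 adapts a known technique, due to Lipton (1991), Gemmell and Sudan (1992), Lund, Fortnow, Karloff and Nisan (1992), and Cai, Pavan and Sivakumar (1999). Gamarnik and Kızıldağ (2021) applied it to rounded continuous data. Boix-Adserà, Brennan and Bresler (2019) used a related method for counting cliques of fixed size. The technique requires a single hard polynomial, whereas $M$ has many pieces and the sample decides which one is seen. The new step is to prove that the piece selected by a typical sample is itself hard.

Section 2 describes the pieces of $M$, and Section 3 shows how to recover one from random inputs. Section 4 extracts certain sums from it. Sections 5 and 6 contain the lower bounds.

## 2 The Bayesian Bootstrap density as a piecewise rational function

Let $y_1<\dots<y_n$, let $w_1,\dots,w_n\ge0$ be not all zero, and suppose $D:=n-s-1\ge1$. Put
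$$L(f):=\sum_i w_if(y_i),\qquad \boldsymbol\mu:=\big(L(y),\dots,L(y^s)\big)/L(1).$$
For a finite sequence $t$, write
$$\Delta(t):=\prod_{a<c}(t_c-t_a),\qquad q_t(y):=\prod_a(y-t_a).$$
For $I\subset[n]=\{1,\dots,n\}$, the symbols $\Delta(I)$ and $q_I$ refer to $(y_i)_{i\in I}$, taken in order of index.

Call $(y,w)$ *generic* if $L(q_I)\ne0$ whenever $|I|=s$. For $|B|=s+1$ and $i\in B$, let $\ell_{B,i}:=q_{B-i}/q_{B-i}(y_i)$. Call $B$ *feasible* if all the $L(\ell_{B,i})$ are positive. This means that $\boldsymbol\mu$ is the moment vector of a law with support $\{y_i:i\in B\}$. Let $\mathcal F$ be the family of feasible sets.

**Theorem 1 (Lawrence, 1991)** *Let $Q$ be a simple $D$-dimensional polytope, and let $e_{v1},\dots,e_{vD}$ point along the edges leaving the vertex $v$. If the affine function $g$ is nonconstant on every edge, then*
$$\operatorname{vol}Q=\frac1{D!}\sum_v\frac{g(v)^D\,|\det(e_{v1},\dots,e_{vD})|}{\prod_j\big(g(v)-g(v+e_{vj})\big)}.$$

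**Lemma 1** *Let $(y,w)$ be generic, fix $o\in[n]$, and put $\omega_i:=\prod_{j\ne i}(y_j-y_i)$. Then*
$$M(\boldsymbol\mu)=\frac{(n-1)!}{D!\,L(1)^D}\,R,\qquad R:=\sum_{I}\sigma_I\frac{\Delta(I)L(q_I)^D}{\prod_{i\in I}\omega_i}.\tag{1}$$
*The sum is over the sets $I\not\ni o$ with $I+o\in\mathcal F$, and $\sigma_I=(-1)^{s(s-1)/2+\#\{i\in I:\,i>o\}}$.*

*Proof.* Let $Q$ be the polytope of probability vectors $\pi$ on the data with moment vector $\boldsymbol\mu$. A linear change of variables gives $M(\boldsymbol\mu)=(n-1)!\operatorname{vol}Q$. Here volume is Lebesgue measure in $(\pi_j)_{j\notin B}$ divided by $\Delta(B)$, for any $B$ of size $s+1$.

By genericity $Q$ is simple, and its vertices correspond to the sets $B\in\mathcal F$. Along the edge on which $\pi_j$, $j\notin B$, increases at unit rate, each $\pi_i$ with $i\in B$ decreases at rate $\ell_{B,i}(y_j)\neq0$.

Apply Theorem 1 to $g=\pi_o+\theta g_1$, with $g_1$ nonconstant on every edge, and let $\theta\to0$. If $o\notin B$, the numerator is $O(\theta^D)$ and the denominator has exact order $\theta^{D-1}$, so the term disappears. If $B=I+o$, the term tends to
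$$\frac{L(q_I)^D}{L(1)^D\Delta(B)\prod_{j\notin B}q_I(y_j)}.$$
It remains to substitute the identities
$$\Delta(B)=(-1)^{\#\{i\in I:\,i>o\}}\Delta(I)q_I(y_o),\qquad \prod_{i\in I}\omega_i=(-1)^{s(s-1)/2}\Delta(I)^2\prod_{j\notin I}q_I(y_j).\qquad∎$$

Multiplication by $\Delta([n])$ clears the denominators:
$$\Phi(y,w):=\Delta([n])\,R=\sum_I\pm\,\Delta([n]\setminus I)\,L(q_I)^D.\tag{2}$$
There are at most $n^s$ terms, which gives the upper bound $n^{s+O(1)}$.

With $\mathcal F$ and $o$ held fixed, $\Phi$ is an integer polynomial of degree at most $n^2$ in $2n$ variables. It can be evaluated over any field, at points unrelated to the sample that produced $\mathcal F$. Only the following feature of $\mathcal F$ will be used.

**Definition 1** *A frame of width $m\ge2$ consists of index sets $S_0<S_1<\dots<S_s$, with $|S_0|=sm+1$ and $|S_1|=\dots=|S_s|=m$, all of whose transversals are feasible. A transversal is a set consisting of one element from each $S_a$.*

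When a frame is given, $o$ is the first element of $S_0$.

**Lemma 2** *For generic $(y,w)$, the transversals are the only feasible subsets of the union of a frame.*

*Proof.* Consider the face of $Q$ on which $\pi$ vanishes outside the union. An edge of this face leaving a transversal $B$ consists of the vectors in $Q$ supported in $B+j$, for some $j\in S_a\setminus B$. Exchanging the element of $B\cap S_a$ for $j$ gives a second vertex supported in $B+j$, which must be the other endpoint. So all neighbours of a transversal are transversals, and the graph of a polytope is connected. ∎

## 3 Random inputs

**Definition 2** *A law $F_0$ is regular if it has a density of bounded variation and if, for $Y\sim F_0$, the integer $\lfloor2^bY\rfloor$ can be simulated within total variation $2^{-b}$ in time polynomial in $b$. The random input from $F_0$ is*
$$y_i=\lfloor2^bY_i\rfloor,\qquad w_i=\lfloor2^bU_i\rfloor,\qquad b=\lceil(s+C)\log_2n\rceil,$$
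*where the $Y_i\sim F_0$ and the standard exponential variables $U_i$ are all independent. An algorithm succeeds if, given $(y,w)$, it returns the rational number $M(\boldsymbol\mu)$ in lowest terms.*

Up to rounding, $\boldsymbol\mu$ is a draw from the BB posterior. Returning to the original units $2^{-b}y_i$ only multiplies the density by $2^{bs(s+1)/2}$. The data are relabelled in increasing order whenever Section 2 is applied.

Throughout, $n$ is large and exponents written $O(1)$ are absolute. The letter $p$ denotes a prime in $[n^{C_1},2n^{C_1}]$. The absolute constant $C_1$ is chosen so that $\mathbb F_p$ has enough elements for the interpolations below, whose sizes do not depend on $p$. The constant $C$ is any fixed integer with $C\ge C_1+8$.

Partition $\mathbb Z^{2n}$ into *cells*, the translates of $\{0,\dots,p-1\}^{2n}$ by $p\mathbb Z^{2n}$. Reduction modulo $p$ identifies each cell with $\mathbb F_p^{2n}$.

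**Lemma 3** *With probability $1-o(1)$, all points in the cell of the random input have distinct $y_i$ in the same order, are generic, and have the same family $\mathcal F$.*

*Proof.* Throughout the cell, $2^{-b}y_i$ and $2^{-b}w_i$ are within $\eta:=p2^{-b}\le2n^{-s-8}$ of $Y_i$ and $U_i$. The density of $F_0$ is bounded. Hence, with probability $1-O(1/n)$, all gaps $|Y_i-Y_j|$ exceed $n^{-3}$ and all $U_i$ are at most $n$.

For $|I|=s$, put $a_j:=\prod_{i\in I}(Y_j-Y_i)$ and $A:=\max_j|a_j|$. Given the $Y_i$, the sum $\sum_jU_ja_j$ has density at most $1/A$. With probability at least $1-2/n$, its absolute value therefore exceeds $n^{-s-1}A$ for every $I$.

Perturbing the $Y_i$ and $U_i$ by at most $\eta$ changes each $a_j$ by a relative amount $O(n^4\eta)$, and the sum by $O(n^6\eta A)=o(n^{-s-1}A)$. So every $L(q_I)$ has constant nonzero sign on the cell. These signs and the order of the $y_i$ determine $\mathcal F$. ∎

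**Definition 3** *A quantity in $\mathbb F_p$ is accessible at width $m$ if, knowing a frame of width $m$ and nothing else about $\mathcal F$, one can list points of $\mathbb F_p^{2n}$ and then compute the quantity from the values of $\Phi$ at those points, all in time $n^{O(1)}$.*

**Theorem 2 (Sudan, 1997)** *Given $J'\ge64e$ points of $\mathbb F_p^2$ with distinct abscissae, all polynomials of degree at most $e$ passing through at least $2\sqrt{eJ'}$ of them can be listed in randomized polynomial time.*

Call a class of instances with answers in $\mathbb F_p$ *self-reducible* if it is arranged in levels $0,1,\dots$, at most $n$ in number, as follows. Answers at level $0$ can be computed directly. Each instance of level $j\ge1$ has an associated polynomial $\varphi$ of degree less than $n$, from which its answer can be computed. For each $\alpha\in\mathbb F_p$, one can construct an instance of level $j-1$ with answer $\varphi(\alpha)$. These computations take time $n^{O(1)}$.

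**Theorem 3** *Let $F_0$ be regular, and let an algorithm $\mathcal A$ succeed with probability at least a constant $\varepsilon>0$. Suppose a frame of width $m$ for the random input can be found in time $n^{O(1)}\operatorname{poly}(b)$, with probability $1-o(1)$.*

*Then every instance of a self-reducible class whose answers are accessible at width $m$ can be solved with error probability $e^{-\Omega(n)}$. This takes $n^{O(1)}$ calls to $\mathcal A$ and further time $n^{O(1)}\operatorname{poly}(b)$.*

*Proof.* Replace the densities of $Y_i$ and $U_i$ by their averages over the intervals $[jp2^{-b},(j+1)p2^{-b})$. This preserves the law of the cell and makes the input uniform within it. By bounded variation, it changes the law of the input by $O(np2^{-b})=o(1)$.

Simulate an input and look for a frame. With probability at least $\varepsilon/3$, a valid frame is found, the conclusion of Lemma 3 holds, and $\mathcal A$ succeeds with probability at least $\varepsilon/2$ at a uniform point of the cell. Suppose this happens. By (1) and (2), each success in the cell gives the value modulo $p$ of one and the same polynomial $\Phi$.

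Take an instance of level $j\ge1$. The values $\varphi(0),\dots,\varphi(n-1)$, and hence $\varphi$, can be computed from the values of $\Phi$ at $J=n^{O(1)}$ known points. Let $\Gamma_0$ be the curve of degree less than $J$ which visits these points at $\alpha=1,\dots,J$. Put
$$\Gamma(\alpha):=\Gamma_0(\alpha)+(X+\alpha X')\prod_{i=1}^J(\alpha-i),$$
with $X,X'$ independent and uniform in $\mathbb F_p^{2n}$. The points $\Gamma(\alpha)$, $\alpha\notin[J]$, are uniform and pairwise independent. The polynomial $\Phi\circ\Gamma$ has degree at most $e:=n^2(J+1)$.

Call $\mathcal A$ at the points of the cell representing $J':=\lceil64e/\varepsilon^2\rceil$ of them. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\varepsilon J'/4\ge2\sqrt{eJ'}$ successes. Use Theorem 2 to list the polynomials with at least $\varepsilon J'/4$ agreements. Two of them agree in at most $e$ places, so by inclusion and exclusion there are fewer than $9/\varepsilon$. Each gives a candidate for $\varphi$.

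Repeat with $n$ independent simulated inputs. This produces at most $n^2$ candidates, which include $\varphi$ with probability $1-e^{-\Omega(n)}$. Among any $n^5$ elements of $\mathbb F_p$ there is an $\alpha$ at which distinct candidates take distinct values. One recursive call at level $j-1$ gives $\varphi(\alpha)$, and so identifies $\varphi$. ∎

## 4 Sums determined by a single piece

The first step removes from (1) every term that does not belong to the frame, and gives arbitrary weights to the knots that remain.

**Lemma 4** *Let $\Lambda$ be a linear functional on polynomials of degree at most $s$ over $\mathbb F_p$. Let $u_1,\dots,u_s$ be linear functionals on polynomials of degree less than $m$, and let $0\le d\le m-s$. Then*
$$G:=(u_1\otimes\dots\otimes u_s)\big[\Delta(t)\,\Lambda(q_t)^d\big]\tag{3}$$
*is accessible at width $m$. Here $u_a$ acts on the variable $t_a$.*

*Proof.* Choose distinct $\tau_1,\dots,\tau_n\in\mathbb F_p$, and write $u_a(f)=\sum_{i\in S_a}\alpha_if(\tau_i)$. Call $i$ *active* if $\alpha_i\ne0$. Give each active $i$ its own *partner* $i^*\in S_0-o$. Substitute $y_{i^*}=\tau_i+\theta v_i$ for partners, and $y_j=\tau_j$ for all other indices.

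For active $i$ we have $\omega_i=\theta v_i(c_i+O(\theta))$, where $c_i\neq0$ does not depend on the $v$'s. Take $v_i=1/(c_i\alpha_i)$, so that $\theta/\omega_i$ equals $\alpha_i$ at $\theta=0$. Each $\omega_{i^*}$ also has a simple zero there, and no other $\omega_j$ vanishes.

Thus $\theta^sR$ is regular at $0$. A set $I$ can contribute to its value only if it consists of active indices and partners. By Lemma 2, $I+o$ is then a transversal. Since $o\in S_0$, the set $I$ contains no partner. Consequently
$$\theta^sR\big|_{\theta=0}=(-1)^{s(s+1)/2}\sum_{i_1\in S_1,\dots,i_s\in S_s}\alpha_{i_1}\cdots\alpha_{i_s}\,\Delta(t)L(q_t)^D,\qquad t_a=\tau_{i_a}.$$

Choose $w$, supported on $s+1$ indices that are not partners, so that for $\deg f\le s$
$$L(f)=(\text{coefficient of }y^s\text{ in }f)+\lambda\Lambda(f).$$
Then $L(q_t)^D=(1+\lambda\Lambda(q_t))^D$. The coefficient of $\lambda^d$ in the last sum is $\binom Dd G$, and $\binom Dd\neq0$ in $\mathbb F_p$ because $d\le D<p$.

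Finally, $\Phi$ has degree at most $n^2$ in each of $\theta$ and $\lambda$. It is recovered by interpolation on a grid, and $R=\Phi/\Delta([n])$. ∎

Now split $s=k+k'$, and name the variables in (3) $t_1,\dots,t_k,t'_1,\dots,t'_{k'}$. Given distinct $\zeta_1,\dots,\zeta_{k'}$, put
$$t'_r=\zeta_r-\xi_r,\qquad\Lambda(f)=\sum_r f(\zeta_r)/q_\zeta'(\zeta_r).$$
Then
$$\Delta(t,t')=\Delta(t)\Delta(t')\prod_rq_t(t'_r),\qquad \Lambda(q_{t,t'})=\sum_r\xi_r\,q_t(\zeta_r)+O(\xi^2),\tag{4}$$
where $O(\xi^2)$ denotes terms of total degree at least two in $\xi$. The variable $t'_r$ will serve to apply a chosen polynomial to $q_t(\zeta_r)$.

**Lemma 5** *Let $z_1,\dots,z_k,\zeta_1,\dots,\zeta_{k'}\in\mathbb F_p$ be distinct. Let $A_1,\dots,A_k:\mathbb F_p\to\mathbb F_p$ each be given by a list of at most $n$ nonzero values. Let $h_1,\dots,h_{k'}$ be polynomials of degree at most $H$. If $m\ge s(H+1)$, then*
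$$\sum_{x_1,\dots,x_k}\ \prod_{a=1}^kA_a(x_a)\prod_{r=1}^{k'}h_r\Big(\sum_{a=1}^k\frac{x_a}{\zeta_r-z_a}\Big)\tag{5}$$
*is accessible at width $m$.*

*Proof.* We first show that, for any polynomials $g_r(v)=\sum_{j\le H}\gamma_{rj}v^j$, the quantity
$$\Psi:=(u_1\otimes\dots\otimes u_k)\Big[\Delta(t)\prod_r q_t(\zeta_r)\,g_r\big(q_t(\zeta_r)\big)\Big]$$
is accessible. In (3), let the functional acting on $t'_r$ send $\xi_r^j$ to $\eta^jj!\,\gamma_{rj}$ for $j\le H$, and to $0$ for $j>H$. Then $G$ is a polynomial in $\eta$, which can be interpolated.

Its coefficient of $\eta^d$ involves only the terms of degree $d$ in $\xi$. By (4), these are
$$\Delta(t)\Delta(\zeta)\prod_rq_t(\zeta_r)\cdot\Big(\sum_r\xi_rq_t(\zeta_r)\Big)^d.$$
So the coefficient equals
$$d!\,\Delta(\zeta)\,(u_1\otimes\dots\otimes u_k)\Big[\Delta(t)\sum_{j_1+\dots+j_{k'}=d}\ \prod_r\gamma_{rj_r}q_t(\zeta_r)^{j_r+1}\Big].$$
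Dividing by $d!\,\Delta(\zeta)$ and summing over $d\le k'H\le m-s$ gives $\Psi$.

For $\theta\ne0$, now take
$$u_a(f)=\sum_xA_a(x)f(z_a-\theta x),\qquad g_r(v)=h_r\Big(\frac{v/q_z(\zeta_r)-1}{\theta}\Big).$$
At $t_a=z_a-\theta x_a$, the argument of $h_r$ is
$$\frac1\theta\Big[\prod_a\Big(1+\frac{\theta x_a}{\zeta_r-z_a}\Big)-1\Big].$$
This is a polynomial in $\theta$ with constant term $\sum_ax_a/(\zeta_r-z_a)$. Hence $\Psi$ agrees with a polynomial in $\theta$ of degree at most $s^2(H+2)$. Its constant term, found by interpolation, is (5) times the nonzero number $\Delta(z)\prod_rq_z(\zeta_r)$. ∎

## 5 Exact densities of a fixed number of moments

In this section $s\ge4$ is fixed, $k=\lfloor s/2\rfloor$ and $k'=s-k$. Attach a variable $v_{ac}=v_{ca}\in\{0,\dots,N-1\}$ to each pair of distinct $a,c\in[k]$. Given tables $W_1,\dots,W_k$ with entries in $\mathbb F_p$, consider
$$Z:=\sum_v\prod_{a=1}^kW_a\big((v_{ac})_{c\ne a}\big).\tag{6}$$
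This sum has $N^{k(k-1)/2}$ terms. The next lemma encodes it in a frame of width only $O(N^{3k})$. The ratio of these two exponents is what makes the lower bound linear in $s$.

**Lemma 6** *There is a constant $C_s$ such that $Z$ is accessible at every width $m\ge C_sN^{3k}$. The sums (6) form a self-reducible class.*

*Proof.* Put $K:=s!\,N$ and, as in Gödel's coding of sequences,
$$\rho_e:=1+eK\quad(3\le e\le2k-1),\qquad\rho:=\prod_e\rho_e.$$
The $\rho_e$ exceed $N$, are pairwise coprime, and are coprime to $s!$. Take $\zeta_r=-r$ and $z_a=a+Ka^2$, so that
$$z_a-z_c=(a-c)\,\rho_{a+c}\qquad(a\ne c).\tag{7}$$

Let each $a$ choose its own array $v^a=(v^a_c)_{c\ne a}$, with entries in $\{0,\dots,N-1\}$. Encode it by the integer $x_a\in[0,\rho)$ with
$$x_a\equiv\operatorname{sgn}(c-a)\,v^a_c\pmod{\rho_{a+c}}\qquad(c\ne a),$$
and $x_a\equiv0$ modulo the remaining $\rho_e$. Put $A_a(x_a):=W_a(v^a)$, and $A_a:=0$ elsewhere. Define the integer polynomial
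$$V(y):=\sum_ax_a\prod_{c\ne a}(y-z_c).$$
We claim that
$$\rho\mid V(\zeta_r)\ \text{ for all }r\quad\Longleftrightarrow\quad v^a_c=v^c_a\ \text{ for all }a\ne c.\tag{8}$$

We have $\deg V<k\le k'$, and the differences of the $\zeta_r$ are units modulo $\rho$. So the left side of (8) says that $V$ is the zero polynomial modulo each $\rho_e$.

Fix $e$ and let $E:=\{a\ge1:a<e-a\le k\}$. Modulo $\rho_e$, (7) gives $z_a\equiv z_{e-a}$ for $a\in E$. Also $x_c\equiv0$ unless $c$ or $e-c$ lies in $E$. Therefore
$$V(y)\equiv\prod_{c\notin E}(y-z_c)\cdot\sum_{a\in E}(x_a+x_{e-a})\prod_{c\in E-a}(y-z_c).$$
The first factor is monic and may be cancelled. For distinct $a,c\in E$ we have $a+c<e$, so $z_a-z_c$ is a unit by (7). Evaluating the second factor at the $z_a$ shows that $V\equiv0$ exactly when $x_a+x_{e-a}\equiv0$ for all $a\in E$. Since $\rho_e>N$, this means $v^a_{e-a}=v^{e-a}_a$. This proves (8).

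We have $\sum_ax_a/(\zeta_r-z_a)=V(\zeta_r)/q_z(\zeta_r)$, and
$$|V(\zeta_r)|\le H_0:=k\rho\,(z_k+k')^{k-1}=O_s(N^{3k}).$$
Choose $C_s$ so that $m\ge s(2H_0+1)$. As $p>m$, the $z_a$ and $\zeta_r$ remain distinct in $\mathbb F_p$, and so do the integers $j$ with $|j|\le H_0$. For these $j$, let $h_r$, of degree at most $2H_0$, take the value $1$ at $j/q_z(\zeta_r)$ if $\rho\mid j$, and the value $0$ otherwise. By (8), the sum (5) equals $Z$, and Lemma 5 applies.

For self-reducibility, order the pairs $\{a,c\}$. An instance has level $j$ if each table vanishes unless its variables beyond the $j$-th pair are $0$. At level $0$, the sum is a single product.

Let $\{a,c\}$ be the $j$-th pair. Extend $W_a$ and $W_c$ to polynomials of degree less than $N$ in $v_{ac}$. Let $\varphi(\alpha)$ be the sum over the other variables with $v_{ac}=\alpha$. Then $\deg\varphi<2N\le n$ and $Z=\sum_{\alpha=0}^{N-1}\varphi(\alpha)$. Storing the extended values at $v_{ac}=0$, with zeros elsewhere, exhibits $\varphi(\alpha)$ as an instance of level $j-1$. ∎

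Typical samples have very wide frames.

**Lemma 7** *Let $F_0$ be regular with $\int|y|^sF_0(dy)<\infty$. There is $c_1>0$, depending on $F_0$ and $s$, such that a frame of width $\lfloor c_1n\rfloor$ can be found in time $n^{O(1)}$, with probability $1-o(1)$.*

*Proof.* Let $L_0$ denote integration against $F_0$, and let $\boldsymbol\mu_0$ be its moment vector. This vector is interior to the convex hull of $\{(z,\dots,z^s):z\in\operatorname{supp}F_0\}$. Otherwise a nonzero polynomial would be nonnegative on the support and have mean zero, which is impossible for a continuous law.

An i.i.d. sequence from $F_0$ is a.s. dense in the support. By Carathéodory's theorem, $\boldsymbol\mu_0$ is then the moment vector of a law on some $s+1$ of its terms, say $z_0<\dots<z_s$. Since $L_0(q_t)$ is a nonzero polynomial in $t_1,\dots,t_s$, a.s. it vanishes at no $s$ distinct terms of the sequence. So all $s+1$ weights are positive.

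Fix one such choice of the $z_a$. By continuity, there are disjoint open intervals $J_a\ni z_a$ with rational endpoints, and a neighbourhood of $\boldsymbol\mu_0$, such that the weights stay positive for all nodes $t_a\in J_a$ and all moment vectors in the neighbourhood. These intervals depend only on $F_0$ and $s$, and are built into the algorithm.

In the original units, the law of large numbers gives $\boldsymbol\mu\to\boldsymbol\mu_0$ in probability. It also puts a fixed positive fraction of the observations in each $J_a$, with probability tending to one. Choose $S_a$ among these observations. ∎

The *randomized Exponential Time Hypothesis* asserts that, for some $\delta>0$, no randomized algorithm with error at most $1/3$ decides the satisfiability of 3-CNF formulas with $\kappa$ clauses in time $O(2^{\delta\kappa})$. The formulations by clauses and by variables are equivalent, by the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

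**Theorem 4** *Assume the randomized Exponential Time Hypothesis. There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $\varepsilon>0$ be fixed, and let $F_0$ be regular with $\int|y|^sF_0(dy)<\infty$. Then no randomized algorithm with running time $O(n^{cs})$ succeeds on the random input with probability at least $\varepsilon$ for all large $n$.*

*Proof.* Given a formula with $\kappa$ clauses, form a graph with one vertex for each clause and one for each occurrence of a variable. Join each occurrence to its clause, and join the occurrences of each variable in a path. The graph has maximum degree at most three and at most $6\kappa$ edges.

Label the edges by bits. An occurrence vertex requires its incident bits to be equal, and a clause vertex requires its incident bits to satisfy the clause. Valid labellings correspond to satisfying assignments.

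Assign the vertices independently and uniformly to $k$ classes. The number of edges between two given classes, or within one, has mean at most $12\kappa/k^2$ and variance $O(\kappa)$. With probability $1-o(1)$, all these numbers are therefore at most $l:=\lceil13\kappa/k^2\rceil$.

Put $N=2^l$, and let $v_{aa'}$ record the bits on the edges between classes $a$ and $a'$, padded with zeros. Let $W_a$ count the labellings of the edges within class $a$ that, together with the given $v_{aa'}$, satisfy all its vertices. Set $W_a=0$ if a padding bit is nonzero. The tables can be built in time $N^k\operatorname{poly}(\kappa)$. Over the integers, (6) is the number of satisfying assignments, which is at most $2^{3\kappa}$.

Take the least $n$ with $\lfloor c_1n\rfloor\ge C_sN^{3k}$, so that $n=\Theta(2^{39\kappa/k})$. Suppose the algorithm exists. By Lemmas 6 and 7, Theorem 3 then computes $Z$ modulo $p$. A bounded number of primes determine $Z$. The total time is
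$$O(n^{cs+C_2})=O\big(2^{(117c+39C_2/k)\kappa}\big),$$
where $C_2$ is absolute and we used $s\le3k$. For $c=\delta/234$ and $k\ge78C_2/\delta$, this contradicts the hypothesis. ∎

By Lemma 3, formula (1) succeeds with probability tending to one in time $n^{s+O(1)}$. Under the hypothesis, the best possible exponent is thus of exact order $s$. Theorem 4 makes no assertion about small values such as $s=2$.

## 6 Exact densities of a growing number of moments

When $s$ grows like a power of $n$, a weaker complexity assumption excludes polynomial time.

**Theorem 5** *Let $F_0$ be regular and supported on $[-1,1]$, with density bounded away from zero there. Let $s=s(n)$ be computable in polynomial time, with $n^\beta\le s\le n^{1/8}$ for some $\beta>0$ and all large $n$. Suppose a randomized polynomial-time algorithm succeeds on the random input with probability at least a constant $\varepsilon>0$ for all large $n$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

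*Proof.* We find a frame of width $2s$, and then show that permanents are accessible at that width.

*The frame.* Work in the original units, and let $\pi$ be the law with weights $w_i/L(1)$ on the data. Apply Chernoff's bound on a grid, using $ns^{-5}\ge n^{3/8}$. With probability $1-o(1)$, every subinterval of $[-1,1]$ of length $l\ge s^{-5}/4$ contains $\Omega(nl)$ observations with $U_i\ge1$, and $\sum U_i\le2n$. Such an interval then has $\pi$-mass $\Omega(l)$.

For $\deg f\le s$, Markov's inequality $\|f'\|\le s^2\|f\|$ holds in the supremum norm on $[-1,1]$. So $|f|\ge\|f\|/2$ on an interval of length $1/(2s^2)$, and $\|f\|^2\le O(s^2)\,\pi(f^2)$.

Let $z_0<\dots<z_s$ be the Gauss quadrature nodes of $\pi$, with Lagrange polynomials $\ell_a$. The weights $\lambda_a=\pi(\ell_a)=\pi(\ell_a^2)$ sum to one. Since $\|\ell_a\|\ge1$,
$$\|\ell_a'\|\le s^2\|\ell_a\|^2\le O(s^4)\lambda_a.$$
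Let $t_c\in[-1,1]$ satisfy $|t_c-z_c|\le s^{-5}$ for each $c$. For large $n$ we then have $|\ell_a(t_c)-\mathbf 1_{a=c}|\le\lambda_a/3$.

The matrix $(\ell_a(t_c))$ is thus within $1/3$ of the identity in the $\ell^1$ operator norm. It is invertible, so the $t_c$ are distinct. The solution of $\sum_c\ell_a(t_c)\lambda_c'=\lambda_a$ satisfies $\sum_c|\lambda_c'|\le3/2$, and hence $\lambda'_a\ge\lambda_a/2>0$. Every such choice of observations is therefore feasible.

There are $\Omega(s^3)$ observations within $s^{-5}/4$ of each $z_a$, which is more than the $2s^2+1$ required. The $z_a$ are the roots of an orthogonal polynomial with rational coefficients, and can be located to this accuracy in polynomial time.

*An accessible sum.* Let $8\nu^2\le s$, $k=4\nu$, $k'=s-k$ and $d=k'-k$. Use Lemma 4 in the notation of (4), and let the functional acting on $t'_r$ extract the coefficient of $\xi_r$.

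Suppose $t_a=\zeta_{r_a}$, where the $r_a$ are distinct and form a set $T$. The lowest homogeneous part in $\xi$ of $\Delta(t,t')\Lambda(q_{t,t'})^d$ has degree $k+d=k'$, and equals
$$\Delta(t)\Delta(\zeta)\prod_{r\in T}\big(-\xi_rq_t'(\zeta_r)\big)\prod_{r\notin T}q_t(\zeta_r)\cdot\Big(\sum_{r\notin T}\xi_rq_t(\zeta_r)\Big)^d.$$
As $4\mid k$, its coefficient of $\xi_1\cdots\xi_{k'}$ is
$$d!\,\Delta(\zeta)\Delta(t)^3\prod_{r\notin T}q_t(\zeta_r)^2=\frac{d!\,\Delta(\zeta)}{\Delta(t)}\prod_{r\in T}q_\zeta'(\zeta_r)^2.$$
Repeated $r_a$ contribute zero. Taking $u_a(f)=\sum_rA_{ar}f(\zeta_r)/q'_\zeta(\zeta_r)^2$, we conclude that
$$\Sigma:=\sum_{r_1,\dots,r_k\text{ distinct}}\frac{A_{1r_1}\cdots A_{kr_k}}{\Delta(\zeta_{r_1},\dots,\zeta_{r_k})}\tag{9}$$
is accessible at width $2s$, for every $k\times k'$ matrix $A$.

*The permanent.* Let $X$ be a $\nu\times\nu$ matrix. Index the rows of $A$ by $[\nu]\times[4]$, in lexicographic order. Index $4\nu^2$ of its columns by $(i,j,l)\in[\nu]^2\times[4]$, and put
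$$\zeta_{(i,j,l)}=i+j\eta+l\eta^{k^2}.$$
Column $(i,j,l)$ is zero except in row $(i,l)$ if $l\le2$, and except in row $(j,l)$ if $l\ge3$. That entry is $X_{ij}$ for $l=1$, and $1$ otherwise. The remaining columns are zero, and have $\zeta$-values $\nu+1,\nu+2,\dots$.

The product $\Delta(\zeta)\Sigma$ is a polynomial in $\eta$ of degree at most $s^4$. So $\Sigma$, as a function of $\eta$, is recovered by interpolation at points where $\Delta(\zeta)\ne0$.

In a nonzero term of (9), let $n_1$ count the pairs of chosen columns that share both $i$ and $j$, and let $n_2<k^2$ count those that share $i$ but not $j$. The denominator vanishes to order $k^2n_1+n_2$ at $\eta=0$. At most four columns share a given $(i,j)$, so $n_1\le6\nu$. Equality holds exactly when the chosen columns are all the $(i,\sigma(i),l)$, for a permutation $\sigma$, and then $n_2=0$. All other terms have poles of order less than $6\nu k^2$.

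In the equality case, sorting the chosen columns by $(i,l)$ only permutes pairs of them, and so is an even permutation. Since $\Delta(1,2,3,4)=12$,
$$\eta^{6\nu k^2}\Sigma\big|_{\eta=0}=\frac{\operatorname{per}X}{12^\nu\prod_{i<i'}(i'-i)^{16}}.$$
Thus permanents of order at most $\sqrt{s/8}$ are accessible.

They form a self-reducible class, with the order as level. For $\varphi$, take the permanent of the matrix polynomial of degree less than $\nu$ that interpolates the $\nu$ submatrices in the expansion along the first row.

For a $0/1$ matrix of order $\nu$, choose $n$ polynomial in $\nu$ with $s(n)\ge8\nu^2$. Theorem 3, applied with $\nu$ primes, computes its permanent in randomized polynomial time. That problem is #P-complete (Valiant, 1979). ∎

Since $\Phi$ is an integer at integer inputs, (1) and (2) give a known denominator for $M(\boldsymbol\mu)$. In the settings of Theorems 4 and 5 it has $o(n^3)$ digits, with probability tending to one. Both theorems therefore apply as well to algorithms that approximate the density within $2^{-n^3}$.
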